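\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CPL}{\textbf{CPL}}
\newcommand{\RC}{\textbf{RCbr}}
\newcommand{\til}{\mathord{\sim}}
\newcommand{\ex}[1]{\Theta^{\oplus}_{#1}}
\newcommand{\best}{\operatorname{best}}
\newcommand{\lead}{\operatorname{lead}}
\newcommand{\Riv}{\operatorname{Riv}}

\title{AGM-like Best-Hypothesis Abductive Expansion:\\ Self-Explanation and the Limits of Postulates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eliano \cite{Eliano} recently defined an abductive expansion operation, over classical logic and the paraconsistent logic \RC, in which a hypothesis may not entail the observation on its own. His construction ranks maximal extensions of the belief set, and this ban on self-explanation has no effect on the selection. We ask which operations arise when the agent ranks the hypotheses themselves and adopts the best admissible ones. For operations that add a single hypothesis, a loop postulate gives the answer if the ban is lifted. With the ban, the class of operations is complete analytic. No countable set of postulates characterizes it, even if they use infinitary connectives and universal quantification over sets of sentences. This holds for classical logic with denumerably many variables and for \RC{} with as few as one, at every belief set that contains a non-theorem and has infinitely many maximal non-trivial extensions. For classical logic with finitely many variables, we give a representation theorem for rankings without ties. The method also shows that finitary universal conditions cannot characterize revision by non-symmetric pseudo-distances in the infinite case, a question left open by Lehmann, Magidor and Schlechta.
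\end{abstract}

\section{Introduction}

For Peirce, an inquirer who meets a surprising fact must both conceive explanations and choose among them. Eliano \cite{Eliano}, building on Pagnucco \cite{Pagnucco} and Aliseda \cite{Aliseda}, draws two rationality criteria from this picture for his system \textbf{AGM}$p_{abd}$. By \emph{explanatory adequacy}, a hypothesis must need the agent's background beliefs in order to yield the fact. Self-explanations, which entail the fact unaided, are excluded. By \emph{abductive entrenchment}, the agent prefers some hypotheses to others.

The construction in \cite{Eliano} implements the second criterion by a transitive relation on maximal non-trivial sets. As we shall see, the first criterion then affects only which facts can be explained. The direct way to respect both is to put the transitive relation on hypotheses, and to take the best ones that are not self-explanations. We call this \emph{best-hypothesis expansion}. Which postulates characterize it? The answer has three parts.

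\begin{description}
\item (i) If self-explanations are allowed, a familiar loop postulate suffices, among operations that add a single hypothesis (Proposition \ref{noban}).
\item (ii) If they are excluded, a weaker loop postulate suffices for rankings without ties, in classical logic with finitely many variables (Theorem \ref{finite}).
\item (iii) In classical logic with denumerably many variables, and in \RC{} with even one, \emph{no countable set of postulates suffices}, with or without ties (Theorem \ref{main} and Corollary \ref{nopost}). Here the belief set must contain a non-theorem and have infinitely many maximal non-trivial extensions. Every belief set generated by a contingent sentence qualifies.
\end{description}

Part (iii) is the main result. It has an effective counterpart: some computable classical best-hypothesis expansion is generated by no hyperarithmetical ranking (Theorem \ref{effective}).

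Preferences among explanations were studied by Pino P\'erez and Uzc\'ategui \cite{PU}, without the ban on self-explanation. The closest negative results concern revision. Schlechta \cite{Schlechta} and Ben-Naim \cite{BenNaim} showed that distance operators have no characterization by universal conditions of bounded finite size. Tur\'an and Yaggie \cite{TY} exhibited a class of partial-order revisions with no finite set of postulates. These theorems leave room for infinite schemes, such as loop conditions, and for postulates with alternating quantifiers over sentences.\footnote{For structures that do not preserve definability, Schlechta \cite[Ch.~5]{Schlechta} also excludes universal conditions of any fixed infinite size, by passing to larger languages. Our language is fixed and countable.} Part (iii) excludes both. In Section \ref{distance} we carry the argument back to distance-based revision and apply it to an open question of \cite{LMS}. All proofs are in the appendices.

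\section{The Logics CPL and RCbr}\label{logics}

Throughout, $\mathbb L$ is classical propositional logic \CPL{} or the logic \RC{} of Coniglio, Figallo and Testa \cite{CFT}. Its language $\mathcal L$ has a non-empty, at most countable set of variables. We write $\til$ for classical negation. In \RC{} it is defined from the paraconsistent negation $\neg$ and the consistency operator $\circ$ by $\til\varphi=\varphi\to\bot$, where $\bot=p\land\neg p\land\circ p$.

Both logics are finitary and structural, and satisfy the deduction theorem. In both, the sentences modulo logical equivalence $\equiv$ form a Boolean algebra under $\land,\lor,\til$, the \emph{Lindenbaum algebra}.

A \emph{BALFI for \RC} is a Boolean algebra with operations $\neg$ and $\circ$ such that
\[
x\sqcup\neg x=1,\qquad \neg\neg x=x,\qquad \circ x=-(x\sqcap\neg x).
\]
The logic \RC{} is sound and complete for these algebras, its Lindenbaum algebra is one of them, and $p\land\neg p\nvdash\bot$ \cite[Theorem 3.9 and Proposition 3.11]{CFT}.

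\begin{definition}
$\mathbb L$ is \emph{rich} if it is \CPL{} with denumerably many variables, or \RC{} with any non-empty, at most countable set of variables.
\end{definition}

\begin{lemma}\label{atomless}
If $\mathbb L$ is rich, its Lindenbaum algebra is atomless.\footnote{It is known that \RC{} has no finite paraconsistent model \cite{CFT,CM}. The proof of the lemma starts from this observation.}
\end{lemma}

A \emph{world} is a maximal non-trivial set of sentences. The worlds form the Stone space of the Lindenbaum algebra, which has no isolated points if $\mathbb L$ is rich. When only its equivalence class matters, we identify a sentence with the clopen set of worlds containing it. Thus $\alpha\subseteq\varphi$ means $\alpha\vdash\varphi$.

\section{Best-hypothesis expansion -- construction}\label{construction}

Fix a belief set $\Theta=Cn(\Theta)$, and let $X$ be the set of worlds extending it. Following \cite{Eliano}, the pair $(\Theta,\varphi)$ is \emph{appropriate} if $\varphi\notin\Theta$ and $\til\varphi\notin\Theta$.

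\begin{definition}[Abductive hypotheses \cite{Eliano}]\label{H}
$H(\varphi)$ is the set of sentences $\alpha$ such that
\[
\text{(i) }\Theta\cup\{\alpha\}\vdash\varphi,\qquad
\text{(ii) }\Theta\cup\{\alpha\}\nvdash\bot,\qquad
\text{(iii) }\alpha\nvdash\varphi.
\]
Equivalently, $\emptyset\ne\alpha\cap X\subseteq\varphi$ and $\alpha\not\subseteq\varphi$.
\end{definition}

Call $\varphi$ \emph{explicable} if $(\Theta,\varphi)$ is appropriate and $H(\varphi)\neq\emptyset$. Let $D$ be the set of explicable sentences.

\begin{lemma}\label{explicable}
Let $(\Theta,\varphi)$ be appropriate. Then $\varphi\in D$ if, and only if, $\nvdash\varphi\lor\delta$ for some $\delta\in\Theta$. For any such $\delta$ we have $\delta\to\varphi\in H(\varphi)$.\footnote{Lemma 5.2 of \cite{Eliano} asserts that every appropriate pair has a hypothesis. It needs this proviso: take $\Theta=Cn(\{p\})$ and $\varphi=p\to q$.}
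\end{lemma}

Since $\varphi\vdash\delta\to\varphi$, a belief set that contains an explicable $\varphi$ already contains a hypothesis for it. So the surplus set of \cite{Eliano}, from which partial meet expansion selects, consists of all the worlds that extend $\Theta\cup\{\varphi\}$. Condition (iii) removes none of them. We now apply the marking-off identity of that construction to $H(\varphi)$ itself.

\begin{definition}[Best-hypothesis expansion]\label{bhe}
An \emph{operation} $\oplus$ assigns a belief set $\ex\varphi$ to every $\varphi\in D$. A \emph{ranking} is a transitive relation $\preceq$ on $\mathcal L$, read ``is at least as good as'', such that
\[
\best(\varphi)=\{\alpha\in H(\varphi):\alpha\preceq\beta\text{ for all }\beta\in H(\varphi)\}
\]
is non-empty for every $\varphi\in D$. It generates the \emph{best-hypothesis expansion}
\[
\ex\varphi=\bigcap_{\alpha\in\best(\varphi)}Cn(\Theta\cup\{\alpha\}).
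\]
A ranking is \emph{linear} if it comes from a linear order on the classes of equivalent sentences. An expansion is \emph{linear} if some linear ranking generates it.
\end{definition}

The requirement $\best(\varphi)\neq\emptyset$ corresponds to the usual requirement that a selection function select something. Countable linear orders embed in the rationals, so a linear ranking may be viewed as a numerical plausibility score.

\section{Best-hypothesis expansion -- postulates}\label{postulates}

Every best-hypothesis expansion satisfies the five basic postulates of \cite{Eliano} on $D$. Indeed, $\ex\varphi$ is a non-trivial belief set containing $\Theta\cup\{\varphi\}$, it meets $H(\varphi)$ by Lemma \ref{explicable}, and it depends only on the class of $\varphi$. The two supplementary postulates are
\begin{description}
\item (6) $\ex\varphi\subseteq Cn(\ex{\varphi\lor\psi}\cup\{\varphi\})$;
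\item (7) if $\til\varphi\notin\ex{\varphi\lor\psi}$, then $\ex{\varphi\lor\psi}\subseteq\ex\varphi$.
\end{description}
Both can fail, because weakening an observation can turn its best hypothesis into a self-explanation.

\begin{example}
Let $\Theta=Cn(\{r\to w,\ s\to w\})$: rain wets the lawn, and so does the sprinkler. Rank $r$ first, $s$ second, and the other classes in a sequence after them. Then $\ex w=Cn(\Theta\cup\{r\})$. But $r\vdash w\lor r$, so $\ex{w\lor r}=Cn(\Theta\cup\{s\})$. This violates (6) and (7).
\end{example}

To look for their replacement, call an operation \emph{principal} if for each $\varphi\in D$ there is $\alpha\in H(\varphi)$ with $\ex\varphi=Cn(\Theta\cup\{\alpha\})$. Linear expansions are principal. For $\varphi\in S\subseteq D$, define the \emph{rivals} of $\varphi$ in $S$ by
\[
\Riv_S(\varphi)=\{\psi\in S:\psi\in\ex\varphi\text{ and }\ex\psi\neq\ex\varphi\}.
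\]
These facts follow from the explanation of $\varphi$, yet the agent explains them differently. Consider two postulates.

\begin{description}
\item (\emph{loop}) Every finite non-empty $S\subseteq D$ has a member $\varphi$ with $\Riv_S(\varphi)=\emptyset$.
\item (\emph{weak loop}) Every finite non-empty $S\subseteq D$ has a member $\varphi$ such that $\Riv_S(\varphi)\nvdash\varphi\lor\delta$ for some $\delta\in\Theta$.
\end{description}

The first is a form of the rule Loop of \cite{KLM}. The next proposition is a standard revealed-preference argument in the manner of Richter \cite{Richter}, included for comparison.

\begin{proposition}\label{noban}
Keep the domain $D$, but omit condition (iii) from the sets $H(\varphi)$ in Definition \ref{bhe}. Then a principal operation is generated by a ranking if, and only if, it satisfies loop. The ranking can be taken linear.
\end{proposition}

With the ban in place, weak loop describes exactly what finitely many observations can reveal about a linear ranking.\footnote{The construction in the proof is the greedy procedure that Rivest \cite{Rivest} used for decision lists.}

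\begin{theorem}\label{finite}
\mbox{}
\begin{description}
\item (a) A principal operation satisfies weak loop if, and only if, on each finite subset of $D$ it agrees with some linear best-hypothesis expansion.
\item (b) In \CPL{} with finitely many variables, an operation is a linear best-hypothesis expansion if, and only if, it is principal and satisfies weak loop.
\end{description}
\end{theorem}

\section{Best-hypothesis expansion -- non-axiomatizability}\label{nonax}

Identify an operation with the set $\{(\varphi,\beta):\beta\in\ex\varphi\}$, a point of the product space $2^{D\times\mathcal L}$. A \emph{tree} is a non-empty set of finite sequences of natural numbers closed under initial segments. The facts from descriptive set theory that we use are recalled in Appendix \ref{dst}.

\begin{theorem}\label{main}
Let $\mathbb L$ be rich, let $\Theta\ne Cn(\emptyset)$, and suppose that infinitely many worlds extend $\Theta$. There is a Borel map $T\mapsto\oplus_T$ from trees to principal operations such that the following are equivalent:
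\begin{description}
\item (a) $T$ has an infinite branch;
\item (b) $\oplus_T$ is a linear best-hypothesis expansion;
\item (c) $\oplus_T$ is a best-hypothesis expansion.
\end{description}
Consequently, the best-hypothesis expansions of $\Theta$ form a complete analytic set, and so do the linear ones.
\end{theorem}

The idea is that $Cn(\Theta\cup\{\alpha\})$ reveals only the part of $\alpha$ inside $X$, whereas condition (iii) depends on the part outside $X$. Many hypotheses therefore produce the same belief set while competing for different observations. We attach an observation to each node of a tree, and make its possible hypotheses point to successor nodes. A ranking must choose a best hypothesis at each node. The choices are compatible only if they trace an infinite branch, and the operation does not reveal which branch.

To draw the consequence for postulates, we adopt a generous notion of postulate.

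\begin{definition}\label{genpost}
A \emph{generalized postulate} is a statement $\forall R_1\dots\forall R_n\,\Phi$, with $n\ge0$, where the $R_i$ range over relations on $\mathcal L$. The atomic parts of $\Phi$ have the form $\beta\in\ex\varphi$ or $R_i(\alpha_1,\dots,\alpha_m)$, or express arbitrary fixed relations among sentences. They are combined by negation, countable conjunction and quantification over sentences.
\end{definition}

All the postulates of \cite{Eliano} have this form, as do loop and weak loop. So do postulates with any alternation of quantifiers over sentences, conditions on all worlds or all belief sets extending $\Theta$ that are otherwise first-order, and prohibitions of infinite descending chains.

\begin{corollary}\label{nopost}
Under the assumptions of Theorem \ref{main}, no countable set of generalized postulates characterizes the best-hypothesis expansions of $\Theta$, or the linear ones, even among principal operations.
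\end{corollary}

By Proposition \ref{noban}, this fails once condition (iii) is removed. The usual method for proving representation theorems, which defines the ordering from the operation, also meets a strong obstruction.

\begin{theorem}\label{effective}
Let $\mathbb L$ be \CPL{} with variables $p_0,p_1,\dots$, and let $\Theta=Cn(\{p_0\})$. There is a linear best-hypothesis expansion for which the relation $\beta\in\ex\varphi$ is decidable, but which no hyperarithmetical ranking generates.
\end{theorem}

\subsection{The classical and paraconsistent cases compared}

By Lemma \ref{atomless}, in a rich logic Theorem \ref{main} applies to $\Theta=Cn(\{\theta\})$ whenever $\nvdash\theta$ and $\theta\nvdash\bot$. With denumerably many variables, the two logics thus behave alike. With finitely many they differ. Classical linear expansions are then characterized by Theorem \ref{finite}(b), uniformly in the vocabulary and the belief set. In \RC, Corollary \ref{nopost} already applies to an agent whose language has one variable $p$ and whose beliefs are $Cn(\{p\})$.

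\section{An application to distance-based revision}\label{distance}

Let $\mathcal Y$ be a family of non-empty subsets of a set $U$ that contains all singletons and is closed under finite unions and non-empty finite intersections. Following \cite{LMS}, an operator $|:\mathcal Y\times\mathcal Y\to\mathcal Y$ is \emph{representable} if there is a map $d$ from $U\times U$ into a linear order, called a \emph{pseudo-distance}, such that
\[
A\mid B=\{b\in B:\exists a\in A\ \forall a'\in A\ \forall b'\in B\ \ d(a,b)\le d(a',b')\}.
\]

Lehmann, Magidor and Schlechta characterized representability by universal conditions for symmetric $d$, and for arbitrary $d$ in the finite case. They left open whether conditions in that style exist in the infinite non-symmetric case \cite[Section 1.1.1]{LMS}.\footnote{They report there a characterization by Areces and Becher whose conditions are partly existential.} The point $a$ in the displayed formula is hidden from the result, just as the part of a hypothesis outside $X$ is hidden.

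\begin{theorem}\label{lms}
\mbox{}
\begin{description}
\item (a) There are countable $U$ and $\mathcal Y$ for which the representable operators form a complete analytic subset of $\mathcal Y^{\mathcal Y\times\mathcal Y}$, where $\mathcal Y$ is discrete.
\item (b) Let $U$ be the set of valuations of \CPL{} with denumerably many variables, and let $\mathcal Y$ consist of the model sets of consistent theories. Some non-representable operator agrees with a representable one on each finite set of argument pairs.
\end{description}
\end{theorem}

Call a universal condition \emph{finitary} if each of its instances consults finitely many values of the operator. No bound on their number is required, so loop conditions are finitary. The operator in (b) satisfies every finitary universal condition that holds of all representable operators. For such conditions the question of \cite{LMS} therefore has a negative answer, even for revision of theories by distances that preserve consistency and definability. For the family in (a), the proof of Corollary \ref{nopost} also excludes countable sets of infinitary conditions with arbitrary quantifiers over $U$ and $\mathcal Y$.

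\section{Conclusion and Future Work}

Choosing the best hypothesis and refusing self-explanations are both modest demands on an abductive agent. In rich logics, and at the belief sets covered by Theorem \ref{main}, together they define a class of operations that no countable list of postulates describes.

Two questions remain open. We do not know whether the class is Borel when $\mathbb L$ is rich and $\Theta$ has only finitely many maximal non-trivial extensions. We have also not treated the variant in which best hypotheses need not exist and the agent accepts whatever follows from all sufficiently good ones.

\appendix

\section{Supplementary Materials}

\subsection{Descriptive set theory}\label{dst}

A subset of a Polish space is \emph{analytic} if it is a projection of a Borel set, and \emph{coanalytic} if its complement is analytic. Both classes are closed under countable intersections and Borel preimages. We call an analytic set \emph{complete} if every analytic subset of $\omega^\omega$ is its preimage under a Borel map. We use two classical results.

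\begin{description}
\item (i) The set of trees with an infinite branch is complete analytic, and hence not coanalytic \cite[Section 14 and Theorem 27.1]{Kechris}.
\item (ii) (Kleene) Some computable tree has an infinite branch but no hyperarithmetical one. Moreover, whatever is arithmetical in a hyperarithmetical set is hyperarithmetical \cite[Ch.~16]{Rogers}.
\end{description}

\subsection{Patterns}

Theorems \ref{main} and \ref{lms} rest on the same combinatorial construction.

\begin{definition}
A \emph{pattern} is a countable directed graph whose vertex set $E$ is partitioned into infinitely many classes $S_\lambda$, $\lambda\in\Lambda$, such that:
\begin{description}
\item (i) there is no directed cycle;
\item (ii) every vertex has finitely many neighbours, counting arrows in both directions;
\item (iii) every arrow has an endpoint that is alone in its class.
\end{description}
The \emph{label} $\ell(e)$ is the index of the class of $e$. A label is \emph{foreign} to $e$ if it belongs neither to $e$ nor to a neighbour of $e$. A non-empty $K\subseteq E$ is \emph{linked} if, for all $e,f\in K$, the label $\ell(f)$ is not foreign to $e$.
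\end{definition}

The endpoints of an arrow have different labels, by (i) and (iii). A linear order \emph{extends the arrows} if $e\to f$ implies $e<f$.

\begin{lemma}\label{linked}
A linked set $K$ is finite or lies in one class. It has a label $\lead(K)$ such that, in any linear order extending the arrows, the least element of $K$, if it exists, has label $\lead(K)$.
\end{lemma}

\begin{proof}
If $K$ lies in one class, let $\lead(K)$ be its label. Suppose it does not.

Let $e,f\in K$ have different labels. Then $e$ has a neighbour in the class of $f$, and $f$ has one in the class of $e$. By (iii), one of these classes is a singleton, so $e$ and $f$ are neighbours. Every member of $K$ differs in label from $e$ or from $f$, and so is a neighbour of one of them. Hence $K$ is finite.

By (i), some member of $K$ receives no arrow from $K$. All such members have the same label, since otherwise two of them would be neighbours. Let $\lead(K)$ be this label. A least element of $K$ is one of these members.
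\end{proof}

A \emph{strong solution} of a pattern is a linear order on $E$ that extends the arrows and in which every non-empty cofinite subset of every class has a least element. A \emph{weak solution} is a preorder $\sqsubseteq$ on $E$ in which every class has a least element, and $e\to f$ implies $e\sqsubset f$, that is, $e\sqsubseteq f$ and $f\not\sqsubseteq e$.

Given a tree $T$, define a pattern $G_T$ as follows. Let $N$ be the set of all finite sequences of natural numbers, with empty sequence $\varepsilon$. The vertices are $x_{t,k}$, $o_{t,k}$, $a_{t,k}$ and $b_{t,k}$, for $t\in N$ and $k\in\omega$. For each $t\in N$ there is a class
\[
S_t=\{x_{t,k},\,o_{t,k}:k\in\omega\},
\]
and all other vertices are alone in their classes.

Fix a computable bijection $\langle\cdot,\cdot\rangle:N\times\omega\to\omega$ and a computable map $i:\omega\to\omega\cup\{\#\}$ that takes every value infinitely often. Put $\tau(t,k)=t^\frown i(k)$ if $i(k)\neq\#$ and this sequence is in $T$. Otherwise put $\tau(t,k)=\varepsilon$. The arrows are
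\[
x_{t,k+1}\to a_{t,k}\to x_{t,k},\qquad
x_{\tau(t,k),\langle t,k\rangle}\to b_{t,k}\to o_{t,k}.
\]
Every vertex has at most three neighbours. The first family of arrows forms disjoint chains and the second leads to sinks, so there is no directed cycle. Thus $G_T$ is a pattern. Its vertices and classes do not depend on $T$.

\begin{lemma}\label{tree}
If $T$ has an infinite branch, then $G_T$ has a strong solution. If $G_T$ has a weak solution, then $T$ has an infinite branch that is arithmetical in $T$ and that solution.
\end{lemma}

\begin{proof}
Let $\varepsilon=t_0,t_1,\dots$ be the nodes of a branch. Put $\sigma(t_n)=t_{n+1}$, and $\sigma(t)=\varepsilon$ for all other $t\in N$. For each $t$ there are infinitely many $k$ with $\tau(t,k)=\sigma(t)$, say $k_0<k_1<\cdots$. Form the ordered block
\[
B_t:\quad b_{t,k_0}<o_{t,k_0}<b_{t,k_1}<o_{t,k_1}<\cdots\quad\cdots<x_{t,2}<a_{t,1}<x_{t,1}<a_{t,0}<x_{t,0}.
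\]
Begin the order with $\cdots<B_{t_2}<B_{t_1}<B_{t_0}$. Next place the other blocks, then the remaining vertices $b_{t,k}$, and last the remaining vertices $o_{t,k}$, each group in any order.

The block $B_{\sigma(t)}$ always precedes $B_t$, so this order extends the arrows. The vertices $o_{t,k_j}$ form an initial segment of $S_t$ of type $\omega$. Hence every cofinite subset of $S_t$ has a least element.

Conversely, let $\sqsubseteq$ be a weak solution. Among the least elements of $S_t$, let $m_t$ be the first in a fixed computable enumeration. Since $x_{t,k+1}\sqsubset x_{t,k}$ for all $k$, we have $m_t=o_{t,k}$ for some $k$. Put $\sigma(t)=\tau(t,k)$. Then
\[
m_{\sigma(t)}\sqsubseteq x_{\sigma(t),\langle t,k\rangle}\sqsubset m_t.
\]
So the sequence $\varepsilon,\sigma(\varepsilon),\sigma^2(\varepsilon),\dots$ never returns to $\varepsilon$. By the definition of $\tau$, each term is an immediate successor in $T$ of the previous one. This branch is arithmetical in $T$ and $\sqsubseteq$.
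\end{proof}

\section{Proofs for Sections \ref{logics}--\ref{distance}}

\noindent\textbf{Lemma \ref{atomless}} (\emph{rich logics have atomless Lindenbaum algebras}).

\begin{proof}
Let $\varphi\nvdash\bot$. If there are infinitely many variables, take $q$ occurring in neither $\varphi$ nor $\bot$. Substituting $\til\bot$ and $\bot$ for $q$ shows that $\varphi\land q$ and $\varphi\land\til q$ are both non-trivial.

Now consider \RC{} with finitely many variables, and let $a$ be the class of $\varphi$. Let $\Gamma$ consist of the sentences $\theta$ and $\neg\theta$, where $\theta$ is a variable or a subformula of $\varphi$. Let $\Delta$ consist of $0$, $1$ and the classes of members of $\Gamma$. Since $\neg0=1$, the finite set $\Delta$ is closed under $\neg$. Let $A$ be the Boolean algebra it generates.

If $A=\Delta$, then $u\mapsto-\neg u$ is a permutation of $A$ with $-\neg u\le u$. As $A$ is finite, it is the identity. This gives $p\land\neg p\vdash\bot$, which is false. So there is $x\in A\setminus\Delta$. It is the class of a Boolean combination $\chi$ of members of $\Gamma$.

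Embed $A$ in a countable atomless Boolean algebra $C$. Any involution $\neg$ on a finite subset of $C$ containing $0$ and $1$, with $u\sqcup\neg u=1$, extends to a BALFI structure on $C$. To see this, run through the elements $u$ not yet treated. Each is non-zero, so infinitely many elements lie above $-u$, and we pair $u$ with an untreated one.

Start from the involution on $\Delta$, and evaluate each variable at its class. In any extension, by induction on subformulas, each member of $\Gamma$ takes its class as value. So $\varphi$ has value $a$ and $\chi$ has value $x$. There are two cases.

\begin{description}
\item If $x\sqcap a\ne0$, put $z=x$ and $\zeta=\chi$.
\item If $x\sqcap a=0$, choose $u\le x$ outside $A$, and pair $x$ with $-u$. Put $z=a\sqcup u$ and $\zeta=\varphi\lor\til\neg\chi$. Then $z\notin A$, because $z\sqcap x=u$. Also $z\neq-u$, because $0\ne u\le z$.
\end{description}

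In both cases $\zeta$ has value $z$, the element $z$ is untreated, and $z\sqcap a\ne0$. Choose $a'$ with $0<a'<z\sqcap a$ such that $-z\sqcup a'$ is untreated. Pair $z$ with $-z\sqcup a'$ and extend to a BALFI. The sentence $\varphi\land\zeta\land\neg\zeta$ has value $a'$. By soundness it is equivalent to neither $\bot$ nor $\varphi$, so $a$ is not an atom.
\end{proof}

\noindent\textbf{Lemma \ref{explicable}} (\emph{explicable sentences}).

\begin{proof}
If $\alpha\in H(\varphi)$, then $\delta=\alpha\to\varphi$ belongs to $\Theta$, and $\varphi\lor\delta\equiv\delta$ is not a theorem. Conversely, let $\delta\in\Theta$ and $\nvdash\varphi\lor\delta$. Given $\Theta$, the sentence $\delta\to\varphi$ is equivalent to $\varphi$, so it satisfies (i) and (ii). It satisfies (iii) because it follows from $\til\delta$, and $\til\delta\nvdash\varphi$.
\end{proof}

\noindent\textbf{Proposition \ref{noban}} (\emph{representation without the ban}).

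\begin{proof}
Write $H^-(\varphi)$ for the set defined by (i) and (ii) alone.

(Construction $\Rightarrow$ postulate.) If loop fails, there is a cycle $\varphi_0,\dots,\varphi_n=\varphi_0$ in which $\varphi_{j+1}$ is a rival of $\varphi_j$. Since $\varphi_{j+1}\in\ex{\varphi_j}$, we have $\best(\varphi_j)\subseteq H^-(\varphi_{j+1})$. By transitivity around the cycle, all these best hypotheses are equally good. Hence $\best(\varphi_j)\subseteq\best(\varphi_{j+1})$ for every $j$. The expansions therefore coincide, contrary to rivalry.

(Postulate $\Rightarrow$ construction.) For distinct values $\Gamma,\Gamma'$ of the operation, let $\Gamma$ precede $\Gamma'$ if $\Gamma=\ex\psi$ for some $\psi\in\Gamma'\cap D$. By loop this relation has no cycle, so it extends to a linear order. Choose $\alpha_\Gamma$ with $\Gamma=Cn(\Theta\cup\{\alpha_\Gamma\})$, and rank these classes in that order, ahead of all others.

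If $\ex\varphi=\Gamma$, then $\alpha_\Gamma\in H^-(\varphi)$. If also $\alpha_{\Gamma'}\in H^-(\varphi)$ with $\Gamma'\ne\Gamma$, then $\varphi\in\Gamma'$, so $\Gamma$ precedes $\Gamma'$. Thus $\alpha_\Gamma$ is best.
\end{proof}

\noindent\textbf{Theorem \ref{finite}} (\emph{representation on finite sets of observations}).

\begin{proof}
(a) (Construction $\Rightarrow$ postulate.) Let a linear ranking generate $\oplus$ on a finite non-empty $S$. Among the best hypotheses for members of $S$, take the best one, say $\alpha\in\best(\varphi)$.

Let $\psi$ be a rival of $\varphi$. Then $\alpha$ satisfies (i) and (ii) for $\psi$. If it also satisfied (iii), it would be best for $\psi$, and we would have $\ex\psi=\ex\varphi$. So $\alpha$ entails every rival. Put $\delta=\alpha\to\varphi\in\Theta$. If $\Riv_S(\varphi)\vdash\varphi\lor\delta$, then $\alpha\vdash\varphi$, contrary to (iii).

(Postulate $\Rightarrow$ construction.) Given a finite non-empty $S$, take $\varphi$ and $\delta$ from weak loop. Write $\ex\varphi=Cn(\Theta\cup\{\beta\})$ and put
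\[
\alpha=(\beta\lor\til\delta)\land\bigwedge\Riv_S(\varphi).
\]
The rivals belong to $\ex\varphi$, so $Cn(\Theta\cup\{\alpha\})=\ex\varphi$. The set $\Riv_S(\varphi)\cup\{\til\delta\}$ entails $\alpha$ but not $\varphi$. Hence $\alpha\in H(\varphi)$.

If $\psi\in S$ and $\alpha\in H(\psi)$, then $\psi\in\ex\varphi$. Since $\alpha\nvdash\psi$, the sentence $\psi$ is not a rival, so $\ex\psi=Cn(\Theta\cup\{\alpha\})$. Rank $\alpha$ first, delete all such $\psi$ from $S$, and repeat with the smaller set. When nothing is left, list the remaining classes in a sequence. The resulting linear ranking generates $\oplus$ on $S$.

(b) Necessity follows from (a). For sufficiency, (a) applied to two-element sets shows that equivalent sentences have the same expansion. Now apply (a) to a finite set containing one member of each class in $D$.
\end{proof}

\noindent\textbf{Theorem \ref{main}} (\emph{best-hypothesis expansions form a complete analytic set}).

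\begin{proof}
Let $E$ and $\Lambda$ be the vertices and labels of the patterns $G_T$, and let $*$ be a new index.

\medskip\noindent\emph{Step 1: two families of sentences.}
Fix a non-theorem $\delta\in\Theta$. A clopen set with infinitely many points in $X$ splits into two clopen sets that both meet $X$, and one of them again has infinitely many points in $X$. Starting from $\delta$, we obtain pairwise disjoint clopen sets
\[
Q_\lambda\subseteq\delta\qquad(\lambda\in\Lambda\cup\{*\}),
\]
each meeting $X$.

Choose a world $y$ in $\til\delta$. By Lemma \ref{atomless}, it has a strictly decreasing sequence of clopen neighbourhoods inside $\til\delta$ that forms a base at $y$. Index the successive differences as
\[
Z_e\subseteq\til\delta\qquad(e\in E\cup\{*\}).
\]
These sets are non-empty, pairwise disjoint, and disjoint from $X$. Every neighbourhood of $y$ contains all but finitely many of them. Hence
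\[
J(\varphi)=\{e\in E:Z_e\not\subseteq\varphi\}
\]
is finite if $y$ lies in $\varphi$, and cofinite otherwise.

Fix an enumeration of all clopen sets that begins with $Q_*\cup Z_*$. The word ``first'' will refer to it. None of these choices depends on $T$.

\medskip\noindent\emph{Step 2: the operation.}
Put
\[
h_e=Q_*\cup Q_{\ell(e)}\cup Z_e,\qquad K(\varphi)=\{e\in E:h_e\in H(\varphi)\}.
\]
The \emph{masks} are the sets $Q_\lambda$, for $\lambda\in\Lambda\cup\{*\}$, and the sets $Q_{\ell(e)}\cup Q_\lambda\cup Z_e$, for $e\in E$ and $\lambda\in\Lambda$ foreign to $e$ in $G_T$.\footnote{Masks hide unwanted comparisons behind better alternatives. Short distances play a similar part in Schlechta's ``hamster wheel'' \cite{Schlechta,BenNaim}.}

Suppose that $H(\varphi)$ contains no mask. Then $Q_\lambda\cap X\subseteq\varphi$ implies $Q_\lambda\subseteq\varphi$, and therefore
\begin{equation}\label{K}
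K(\varphi)=\{e\in J(\varphi):Q_*\cup Q_{\ell(e)}\subseteq\varphi\}.
\end{equation}
This set is empty or linked. Indeed, if $e,f\in K(\varphi)$ and $\ell(f)$ were foreign to $e$, the mask $Q_{\ell(e)}\cup Q_{\ell(f)}\cup Z_e$ would belong to $H(\varphi)$.

For $\varphi\in D$, let $\oplus_T$ take the value $Cn(\Theta\cup\{\alpha\})$, where:
\begin{description}
\item (C1) $\alpha$ is the first mask in $H(\varphi)$, if there is one;
\item (C2) otherwise, if $K(\varphi)\ne\emptyset$, then $\alpha=h_e$ for any $e\in K(\varphi)$ with label $\lead(K(\varphi))$;
\item (C3) otherwise, $\alpha$ is the first member of $H(\varphi)$.
\end{description}
In (C2) the value does not depend on the choice of $e$, since $h_e\cap X$ depends only on $\ell(e)$. The operation is principal.

The tree enters the definition only through the set of masks and the function $\lead$. Both are defined from the conditions $t\in T$ by countably many Boolean operations. So $T\mapsto\oplus_T$ is Borel.

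\medskip\noindent\emph{Step 3: (a) implies (b).}
By Lemma \ref{tree}, $G_T$ has a strong solution $<$. The sets $h_e$ are distinct from one another and from the masks. Rank the masks first, in the order of the enumeration. Next rank the $h_e$ according to $<$. Last rank all other clopen sets, in the order of the enumeration.

In cases (C1) and (C3), the chosen $\alpha$ is the least member of $H(\varphi)$. In case (C2), Lemma \ref{linked} and (\ref{K}) show that $K(\varphi)$ is finite or is a cofinite subset of a class. So it has a least element $e$, whose label is $\lead(K(\varphi))$. Then $h_e$ is the least member of $H(\varphi)$. Thus we have a linear ranking that generates $\oplus_T$.

Clearly (b) implies (c). Steps 4--7 show that (c) implies (a).

\medskip\noindent\emph{Step 4: test observations.}
Put $R=\til\delta\setminus Z_*$. For finite $F\subseteq\Lambda$ and clopen $V\subseteq R$, let
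\[
[F,V]=Q_*\cup\bigcup_{\lambda\in F}Q_\lambda\cup(R\setminus V).
\]
This sentence is explicable: it contains $Q_*$, misses some $Q_\mu$, and has $Q_*\cup Z_*$ as a hypothesis. By Definition \ref{H}, $\alpha\in H([F,V])$ if, and only if,
\begin{equation}\label{test}
\emptyset\ne\alpha\cap X\subseteq[F,\emptyset]
\quad\text{and}\quad
\bigl(\alpha\not\subseteq[F,\emptyset]\ \text{ or }\ \alpha\cap V\ne\emptyset\bigr).
\end{equation}
In particular,
\begin{equation}\label{union}
H([F,V\cup V'])=H([F,V])\cup H([F,V']).
\end{equation}

Call $[F,V]$ a \emph{test} if $F$ is a singleton, or if $F=\{\ell(e),\ell(f)\}$ and $V\subseteq Z_e\cup Z_f$ for some arrow $e\to f$. No mask is a hypothesis for a test. Each $Q_\lambda$ is contained in the test or disjoint from it. A mask $Q_{\ell(g)}\cup Q_\lambda\cup Z_g$ would require $\ell(g),\lambda\in F$ and $Z_g\cap V\neq\emptyset$, and then $\lambda$ would not be foreign to $g$.

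Write $c(\varphi)$ for the set of worlds extending the value of $\oplus_T$ at $\varphi$. Put $P_*=Q_*\cap X$, and $P_\lambda=(Q_*\cup Q_\lambda)\cap X$ for $\lambda\in\Lambda$. For a test, (\ref{K}) gives $K=\{g:\ell(g)\in F,\ Z_g\cap V\ne\emptyset\}$, and
\begin{equation}\label{values}
c([F,V])=\begin{cases}P_*&\text{if }K=\emptyset,\\ P_{\lead(K)}&\text{otherwise.}\end{cases}
\end{equation}

\medskip\noindent\emph{Step 5: comparing observations.}
Suppose that a ranking $\preceq$ generates $\oplus_T$. For $\varphi,\psi\in D$, write $\varphi\sqsubseteq\psi$ if the members of $\best(\varphi)$ are at least as good as those of $\best(\psi)$. The members of one set $\best(\varphi)$ are equally good, so this is a preorder. The following facts are immediate from Definition \ref{bhe}.

\begin{description}
\item (F1) If $\alpha\in\best(\varphi)$, then $\alpha\cap X\subseteq c(\varphi)$.
\item (F2) If $\best(\psi)$ meets $H(\varphi)$, then $\varphi\sqsubseteq\psi$.
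\item (F3) If $\alpha\in\best(\varphi)$ and $\alpha\in H(\psi)\subseteq H(\varphi)$, then $\alpha\in\best(\psi)$.
\item (F4) If $H(\psi)\subseteq H(\varphi)$ and $\psi\sqsubseteq\varphi$, then $\best(\psi)\subseteq\best(\varphi)$, and so $c(\psi)\subseteq c(\varphi)$.
\end{description}

A \emph{witness} for a test is a best hypothesis $\alpha$ with $\alpha\cap X\not\subseteq Q_*$. Every test with value $P_\lambda$, $\lambda\in\Lambda$, has a witness, since otherwise $Q_*$ would belong to its expansion.

Moreover, \emph{every witness for $[F,V]$ meets $V$}. If it did not, it would belong to $H([F,\emptyset])$ by (\ref{test}), and would be best there by (F3). Then (F1) and (\ref{values}) would give $\alpha\cap X\subseteq P_*$.

Put $\rho(e)=[\{\ell(e)\},Z_e]$. We show that the preorder on $E$ given by $\rho(e)\sqsubseteq\rho(f)$ is a weak solution of $G_T$.

\medskip\noindent\emph{Step 6: every class has a least element.}
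Let $\alpha$ be a witness for $[\{\lambda\},R]$, and put $V=\alpha\cap R\neq\emptyset$. By (\ref{test}) and (F3), $\alpha$ is best for $[\{\lambda\},V]$. By (F1), the value of this test is not $P_*$. So, by (\ref{values}), $V$ meets $Z_e$ for some $e\in S_\lambda$. Hence $\alpha\in H(\rho(e))$.

For every $e'\in S_\lambda$ we also have $H(\rho(e'))\subseteq H([\{\lambda\},R])$. Two applications of (F2) give
\[
\rho(e)\sqsubseteq[\{\lambda\},R]\sqsubseteq\rho(e').
\]

\medskip\noindent\emph{Step 7: the arrows are strict.}
Let $e\to f$ and $F=\{\ell(e),\ell(f)\}$. Consider the tests
\[
\chi_e=[F,Z_e],\qquad\chi_f=[F,Z_f],\qquad\chi=[F,Z_e\cup Z_f].
\]
By (\ref{values}), $c(\rho(e))=c(\chi_e)=c(\chi)=P_{\ell(e)}$ and $c(\rho(f))=c(\chi_f)=P_{\ell(f)}$.

A witness for either of $\rho(e)$ and $\chi_e$ meets $Z_e$, and its part in $X$ lies in $P_{\ell(e)}$. By (\ref{test}) it is a hypothesis for the other. So (F2) gives $\rho(e)\sqsubseteq\chi_e\sqsubseteq\rho(e)$. Likewise, $\rho(f)\sqsubseteq\chi_f\sqsubseteq\rho(f)$.

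By (\ref{union}) and (F2), $\chi\sqsubseteq\chi_f$. Since $P_{\ell(f)}\not\subseteq P_{\ell(e)}$, (F4) gives $\chi_f\not\sqsubseteq\chi$. By (F2), no best hypothesis for $\chi$ lies in $H(\chi_f)$. They all lie in $H(\chi_e)$, by (\ref{union}), so $\chi_e\sqsubseteq\chi$. Altogether,
\[
\rho(e)\sqsubseteq\chi_e\sqsubseteq\chi\sqsubset\chi_f\sqsubseteq\rho(f).
\]
We have a weak solution, and Lemma \ref{tree} yields (a).

\medskip\noindent\emph{Step 8: completeness.}
The condition that $\preceq$ be a ranking, or a linear ranking, that generates $\oplus$ uses only quantifiers over sentences. It is therefore Borel in the pair $(\oplus,\preceq)$, so both classes of expansions are analytic. The map $T\mapsto\oplus_T$ reduces a complete analytic set to each of them.
\end{proof}

\noindent\textbf{Corollary \ref{nopost}} (\emph{no countable set of postulates}).

\begin{proof}
Since $\mathcal L$ is countable, the formula $\Phi$ of Definition \ref{genpost} defines a Borel set of tuples $(\oplus,R_1,\dots,R_n)$. So a generalized postulate defines a coanalytic set, and so does a countable family of them. If the family characterized either class among principal operations, its preimage under $T\mapsto\oplus_T$ would be the set of trees with an infinite branch. That set is not coanalytic.
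\end{proof}

\noindent\textbf{Theorem \ref{effective}} (\emph{a computable expansion with no hyperarithmetical ranking}).

\begin{proof}
Let $T$ be a computable tree with an infinite branch but no hyperarithmetical one. Put $\kappa_j=\til p_1\land\dots\land\til p_j\land p_{j+1}$ for $j\ge0$. In Step 1 take $\delta=p_0$, let $y$ make every variable false, and use the sets $p_0\land\kappa_j$ as the $Q_\lambda$ and the sets $\til p_0\land\kappa_j$ as the $Z_e$. Choose the indexings and the enumeration computably.

The operation $\oplus_T$ is a linear best-hypothesis expansion. Any ranking that generates it yields, by Steps 5--7 and Lemma \ref{tree}, a branch of $T$ arithmetical in that ranking. So no such ranking is hyperarithmetical.

It remains to compute $\oplus_T$. Membership in $D$, in $H(\varphi)$ and in the set of masks is decidable, and we can list the neighbours of any vertex. If the variables of $\varphi$ are among $p_0,\dots,p_n$, then whether $p_0\land\kappa_j$ entails $\varphi$ is independent of $j\ge n$. The same holds for $\til p_0\land\kappa_j$. So we can compute $J(\varphi)$ and $I=\{\lambda\in\Lambda:Q_\lambda\subseteq\varphi\}$ as explicit finite or cofinite sets.

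No $Q_\lambda$ is a hypothesis, because $Q_\lambda\subseteq X$. Thus (C1) applies exactly when some member of
\[
K'=\{e\in J(\varphi):\ell(e)\in I\}
\]
has a foreign label in $I$. The set $K'$ is infinite exactly when $J(\varphi)$ is cofinite and $I$ contains the label of an infinite class. Otherwise we can list $K'$ and check the condition directly.

If $K'$ is infinite, then (C1) applies exactly when $|I|\ge2$. This is because only finitely many members of an infinite class have a neighbour in any given other class.

When (C1) does not apply, $K(\varphi)$ is $K'$ if $Q_*\subseteq\varphi$, and is empty otherwise. If it is non-empty, it is a known finite set or lies in a known class, so its lead is computable. Having determined the case, we find the hypothesis $\alpha$ by search, and then decide whether $p_0\land\alpha\vdash\beta$.
\end{proof}

\noindent\textbf{Theorem \ref{lms}} (\emph{non-symmetric pseudo-distances}).

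\begin{proof}
Consider a pattern with $E\subseteq U$ and all classes in $\mathcal Y$. Let $C_\lambda\in\mathcal Y$, for $\lambda\in\Lambda$, be disjoint from one another and from $E$. Assume that $B\setminus C_\lambda\in\mathcal Y\cup\{\emptyset\}$ for all $B\in\mathcal Y$.

Call a pair $(u,v)$ \emph{special} if $u\in E$ and $v\in C_\lambda$ for some $\lambda$ not foreign to $u$. Define $A\mid B$ by the first clause that applies:
\begin{description}
\item (D1) $A\cap B$, if this is non-empty;
\item (D2) $\{v\in B:(u,v)\text{ is not special for some }u\in A\}$, if this is non-empty;
\item (D3) $B\cap C_{\lead(K)}$, if $K=\{e\in A:B\cap C_{\ell(e)}\ne\emptyset\}$ is non-empty;
\item (D4) $B$.
\end{description}
The set in (D2) is $B$ with finitely many $C_\lambda$ removed. In (D3) and (D4) every pair in $A\times B$ is special, so $A\subseteq E$ and $K$ is empty or linked. Thus the operator is well defined and takes values in $\mathcal Y$. By Lemma \ref{linked}, $K$ is finite or has the form $A\cap S_\lambda$.

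Suppose that a linear order $<$ extends the arrows and gives every non-empty $A\cap S_\lambda$, for $A\in\mathcal Y$, a least element. Add new values so that $0<1<e<\infty$ for all $e\in E$, and put
\[
d(u,v)=\begin{cases}
0&\text{if }u=v,\\
u&\text{if }u\in E\text{ and }v\in C_{\ell(u)},\\
\infty&\text{for all other special pairs},\\
1&\text{otherwise.}
\end{cases}
\]
In cases (D1)--(D4), the minimum of $d$ on $A\times B$ is respectively $0$, $1$, $\min K$ and $\infty$. The points of $B$ at which it is attained are exactly those of $A\mid B$. So $d$ represents the operator.

Conversely, let any $d$ represent it. The operator has non-empty values, so $d$ attains a minimum on every $A\times B$. Let $r(e)$ be the minimum on $\{e\}\times C_{\ell(e)}$. Considering $S_\lambda\times C_\lambda$, we see that $r$ attains a minimum on every class.

For an arrow $e\to f$, put $B=C_{\ell(e)}\cup C_{\ell(f)}$. Then
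\[
\{e\}\mid B=C_{\ell(e)},\qquad\{f\}\mid B=C_{\ell(f)},\qquad\{e,f\}\mid B=C_{\ell(e)}.
\]
By the first two equations, the minima on $\{e\}\times B$ and $\{f\}\times B$ are $r(e)$ and $r(f)$. The third forces $r(e)<r(f)$. Hence $r$ induces a weak solution.

(a) Use the patterns $G_T$. Let $U$ be the disjoint union of $E$ and $\Lambda$, and put $C_\lambda=\{\lambda\}$. Let $\mathcal Y$ consist of the non-empty members of the Boolean algebra generated by the singletons and the classes. Every $A\cap S_\lambda$ is finite or cofinite in $S_\lambda$. By the above and Lemma \ref{tree}, the operator is representable if, and only if, $T$ has an infinite branch.

The operator depends on $T$ in a Borel way. Representability is analytic, because $d$ may be replaced by the total preorder it induces on the countable set $U\times U$.

(b) Here $\mathcal Y$ is the family of non-empty closed subsets of Cantor space. Take the pattern with one infinite class $\{e_k:k\le\omega\}$, singleton classes $\{a_k\}$ for $k\le\omega$, and arrows
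\[
e_{k+1}\to a_k\to e_k\quad(k<\omega),\qquad e_0\to a_\omega\to e_\omega.
\]
Place its vertices in a proper clopen subset of $U$ so that $e_k$ converges to $e_\omega$. Then every class is closed. Take the $C_\lambda$ to be disjoint non-empty clopen subsets of the complement. Every member of the infinite class is reached by a directed path from another member. So there is no weak solution, and the operator is not representable.

Given $n\geq1$, reverse the two arrows at $a_k$ for every $k$ with $n\le k<\omega$. The arrows of the new pattern are extended by the well-order
\[
e_n<a_{n-1}<e_{n-1}<\dots<e_0<a_\omega<e_\omega<a_n<e_{n+1}<a_{n+1}<\cdots,
\]
so its operator $|_n$ is representable.

Reversing arrows changes neither the special pairs nor the sets $K$. Also, $\lead(K)$ depends on the directions of only finitely many arrows. Hence, for each pair $(A,B)$, we have $A\mid_n B=A\mid B$ for all sufficiently large $n$.
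\end{proof}

\end{document}
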